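\documentclass[preprint,10pt,3p]{elsarticle}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\spn}{span}

\begin{document}
\begin{frontmatter}
\title{On the augmentation parameter in an inexact augmented Lagrangian-based preconditioner for block three-by-three linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The preconditioner of Beik and Benzi for systems of Stokes-Darcy type has a penalty parameter $\alpha$ and an augmentation parameter $\gamma\le\alpha$. We study what $\gamma$ does when the preconditioner is applied inexactly within flexible GMRES. We assume well scaled blocks, exact Darcy solves and a random model for the residuals of the Stokes solves. If $\gamma$ and the dimension are large and the constraint block of the right-hand side is not small, the method reduces to a smoothed stationary iteration, whose residual curve we compute. If the data excite an unstable mode of that iteration, the method stagnates for a number of steps at least of order $\gamma^2$, up to a limit set by the dimension. This order is attained for large $\alpha$. For $\gamma=0$ and large $\alpha$, the same inner residuals give geometric convergence. We also treat divergence-free data, for both random and smooth deterministic inner solvers.
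\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}
We are concerned with linear systems of order $n+m+p$ of the form
\begin{equation}\label{sys}
\mathcal Au=\begin{bmatrix}A_{11}&A_{12}&0\\-A_{12}^T&A_{22}&B^T\\0&B&0\end{bmatrix}u=\begin{bmatrix}b_1\\b_2\\b_3\end{bmatrix}=b,
\end{equation}
in which $A_{11}$ and $A_{22}$ are symmetric positive definite (SPD) and $B\in\mathbb R^{p\times m}$ has rank $p<m$. Finite element models of coupled Stokes-Darcy flow have this structure; see \cite{BB22}. Given an SPD matrix $Q$ and parameters $\alpha\ge\gamma>0$, Beik and Benzi \cite{BB23} apply flexible GMRES (FGMRES) \cite{Saad} to the augmented system $\bar{\mathcal A}u=\bar b$, where $\bar{\mathcal A}=\mathcal L\mathcal A$ and $\bar b=\mathcal Lb$. In the factored form that they give, their preconditioner is
\begin{equation}\label{prec}
\mathcal P_{\gamma,\alpha}=\mathcal L\,\mathcal P_{0,\alpha},\qquad
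\mathcal L=\begin{bmatrix}I&0&0\\0&I&\gamma B^TQ^{-1}\\0&0&I\end{bmatrix},\qquad
\mathcal P_{0,\alpha}=\begin{bmatrix}A_{11}&A_{12}&0\\0&A_{22}&B^T\\0&B&-\alpha^{-1}Q\end{bmatrix}.
\end{equation}
The factor $\mathcal L$ is inverted exactly, and the Stokes block of $\mathcal P_{0,\alpha}$ is inverted to a relative tolerance $\eta=0.1$. With $\alpha=2\gamma$, the iteration counts in \cite{BB23} fall and then level off as $\gamma$ grows from $1$ to $1000$.

Those experiments vary both parameters together, and it is natural to ask what $\gamma$ contributes. By \eqref{prec}, the matrix $\mathcal P_{\gamma,\alpha}^{-1}\bar{\mathcal A}=\mathcal P_{0,\alpha}^{-1}\mathcal A$ does not depend on $\gamma$, so eigenvalues cannot answer this question. If the inner solver is a fixed linear map, the search spaces do not depend on $\gamma$ either. Only the residual norm changes, and relative residuals move by at most the factor $\mathrm{cond}(\mathcal L)=O(\gamma^2)$; see \cite{MS} on GMRES in weighted norms. Geometric convergence is then delayed by at most $O(\log\gamma)$ steps. For a variable inner solver this argument fails, because the inner product decides which vectors the inner solver receives.

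FGMRES with inexact inner solves is studied in \cite{SS,GP,GN1,GN2}. G\"uttel and Nyman \cite{GN1} give a sharp worst-case bound, which guarantees geometric convergence when the inner solver treats the whole system to a tolerance of at most $1/2$. In \cite{GN2} they allow a reference preconditioner, applied with a sufficiently small tolerance. To use such bounds here one must convert the inner residuals to the norm of the outer iteration. This costs the factor $\mathrm{cond}(\mathcal L)$, and nothing follows for fixed $\eta$ and large $\gamma$. We know of no earlier analysis of that regime.

We show that in this regime $\gamma$ can do much more harm than a logarithmic delay. Put
\begin{equation}\label{rho}
C=A_{12}^TA_{11}^{-1}A_{12},\qquad \rho=\max_{0\ne y\in{\rm Ker}(B)}\frac{y^TCy}{y^TA_{22}y}.
\end{equation}
Consider large systems with well scaled blocks, exact Darcy solves and random Stokes residuals (assumptions (A1)--(A3) below), and let $b_3$ not be small. For large $\gamma$, FGMRES then loses its Krylov acceleration and follows the stationary iteration. If $\rho<1$, it still converges geometrically. If $\rho>1$ and $b$ excites an unstable mode, it stagnates for at least a constant times $\eta^2\gamma^2$ steps, as far as the dimension permits. For $\gamma=0$ and large $\alpha$ there is no such threshold. Thus the inequality $A_{22}\succ C$, which enters \cite[Remark 2.1]{BB23} as a way to tighten an eigenvalue bound, governs the robustness of the inexact method once it is restricted to ${\rm Ker}(B)$. When $b_3=0$, a second mechanism appears, which affects deterministic inner solvers as well.

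Section \ref{sec2} contains the results, their proofs and their consequence for the implementation. Section \ref{sec3} works out an example, and section \ref{sec4} lists what remains open.\\

\noindent\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $(x;y)$ for stacked vectors. A matrix $X$ has singular values $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, pseudoinverse $X^+$ and volume $\vol X=\det(X^TX)^{1/2}$. The $i$-th coordinate vector is $e_i$. Unless stated otherwise, $c\ge1$ and the constants in $O(\cdot)$ depend only on the number $K$ introduced below, and may change from line to line. FGMRES starts from zero, is not restarted and runs in exact arithmetic. Its relative residual after $k$ steps is $R_k=\|\bar b-\bar{\mathcal A}u_k\|/\|\bar b\|$.

\section{Main results}\label{sec2}
We first reduce the iteration to the Stokes unknowns. We then treat the cases $b_3\neq0$ and $b_3=0$ in turn. Throughout, $\alpha\ge1$, $0\le\gamma\le\alpha$ and $0<\eta<1$. Let $d=m+p$ and define the $d\times d$ matrices
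\[
S_\alpha=\begin{bmatrix}A_{22}&B^T\\B&-\alpha^{-1}Q\end{bmatrix},\quad
N=\begin{bmatrix}0&B^TQ^{-1}\\0&0\end{bmatrix},\quad
F=\begin{bmatrix}C&0\\0&\alpha^{-1}Q\end{bmatrix}S_\alpha^{-1},\quad L=I+\gamma N,\quad T=I+F.
\]
Setting $\alpha^{-1}=0$ gives $S_\infty$ and $F_\infty$.

Suppose that $b_1=0$, which one preliminary Darcy solve achieves, and that systems with $A_{11}$ are solved exactly. If the Stokes solver returns $z=(z';z'')$, the preconditioner returns $(-A_{11}^{-1}A_{12}z';z)$, and $\bar{\mathcal A}$ maps this vector to $(0;LTS_\alpha z)$. All Arnoldi vectors therefore have the form $(0;v_j)$, with $v_1=Lf/\|Lf\|$ and $f=(b_2;b_3)$. After a scaling that does not affect the search space, the $j$-th Stokes solve reads
\begin{equation}\label{inner}
S_\alpha z_j=w_j-\eta\xi_j,\qquad w_j=L^{-1}v_j/\|L^{-1}v_j\|,\qquad \|\xi_j\|\le1 .
\end{equation}
For a fixed $K\ge2$, we assume the following in all results except Theorem \ref{thm:jac}.
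\begin{itemize}
\item[(A1)] The numbers $\|A_{22}^{\pm1}\|$, $\|Q^{\pm1}\|$, $\|B\|$, $\|(BB^T)^{-1}\|$ and $\|C\|_F$ are at most $K$.
\item[(A2)] We have $b_1=0$ and $\|f\|=1$. The Darcy solves are exact and the Stokes solves satisfy \eqref{inner}.
\item[(A3)] Conditionally on the earlier steps, $\xi_j$ is a random vector with $\mathbb P(|a^T\xi_j|>t)\le2e^{-dt^2/K}$ for all unit vectors $a$ and all $t>0$. With conditional probability at least $1-d^{-2}$, its last $p$ entries have norm at least $1/K$.
\end{itemize}
Assumption (A3) says that an inner residual is nearly orthogonal to any direction fixed beforehand, and that part of it lies in the constraint equation. Neither independence nor zero mean is required. We call the errors \emph{uniform} if the $\xi_j$ are independent and uniformly distributed on the unit sphere. Such errors satisfy (A3) for large $d$ if $p/d\ge2/K^2$.

\begin{remark}
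Take a conforming, inf-sup stable Stokes-Darcy discretization in two or three dimensions, with fixed physical parameters and with $Q$ spectrally equivalent to the pressure mass matrix. Measuring residuals in the natural dual norms amounts to a symmetric scaling by $\diag(A_{11},A_{22},Q)^{-1/2}$, which preserves the form of \eqref{sys} and \eqref{prec}. After this scaling, (A1) holds with $K$ independent of the mesh. The bounds on $B$ are continuity and inf-sup stability. The coupling term is the $L^2$ product of two traces on the Lipschitz interface $\Gamma$, and the embedding $H^{1/2}(\Gamma)\subset L^2(\Gamma)$ has singular values $O(j^{-1/4})$. Hence $\sigma_j(C)=O(j^{-1})$, with a constant depending on the continuous problem only. For the unscaled matrices, $K$ depends on the mesh.
\end{remark}

Let the columns of $Z$ form an $A_{22}$-orthonormal basis of ${\rm Ker}(B)$, and put
\[
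M=Z^TCZ,\qquad \Phi=[\,Z^T\ \ 0\,]F_\infty .
\]
Then $M$ is symmetric positive semidefinite and $\|M\|=\rho$.

\begin{lemma}\label{lem:mat}
We have $\|T^{\pm1}\|\le c$, $\|F_\infty\|_F\le c$, $\|F-F_\infty\|\le c/\alpha$ and $\|LF\|\le c$. Moreover,
\begin{equation}\label{ident}
LF_\infty=F_\infty L=F_\infty,\qquad \Phi F_\infty=M\Phi,\qquad F_\infty^2w=(CZ\Phi w;0)\quad\text{for all }w.
\end{equation}
\end{lemma}

\begin{proof}
Let $S_C=S_\infty+\diag(C,0)$, so that $T=S_CS_\alpha^{-1}$ and
\begin{equation}\label{Tinv}
T^{-1}=I-\diag(C,\alpha^{-1}Q)S_C^{-1}.
\end{equation}
By (A1), the leading blocks of $S_\alpha$, $S_\infty$, $S_C$ and the corresponding Schur complements have inverses of norm at most $c$. So do the three matrices themselves. This gives the first two bounds, and the third follows from $\|S_\alpha-S_\infty\|\le K/\alpha$.

The last block row of $F_\infty$ is zero, so $NF_\infty=0$. Since $S_\infty^{-1}(B^Tq;0)=(0;q)$, also $F_\infty N=0$. This proves the first identity and shows that $LF=F+\gamma N(F-F_\infty)$, which is bounded because $\gamma\le\alpha$. Finally, write $F_\infty w=(g;0)$. The first block of $S_\infty^{-1}(g;0)$ is $ZZ^Tg=Z\Phi w$, and the other two identities follow.
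\end{proof}

Next, set
\[
g_0=\frac{\eta\gamma f}{\|Lf\|},\qquad g_j=Fw_j-\eta T\xi_j\quad(j\ge1),\qquad G_j=[g_0,\dots,g_{j-1}].
\]
By \eqref{inner}, $TS_\alpha z_j=w_j+g_j$, so $-g_j$ is the residual left by one step of the inexact stationary iteration applied to $w_j$. Let $\gamma>0$. Since $Lw_j$ is a multiple of $v_j$, the vectors $v_1,v_2,\dots$ result from orthonormalizing $Lg_0,Lg_1,\dots$. Consequently, as long as the process continues,
\begin{equation}\label{arn}
\beta_jw_{j+1}=g_j-G_js_j,\qquad s_j=(LG_j)^+Lg_j,\qquad \beta_j>0 .
\end{equation}

Put $\chi=(3K\log d/d)^{1/2}$, $\nu_0=1$ and $\nu_j=\|N\xi_j\|$. Let $\mathcal E$ be the event that, at every step $j\le d$, the last $p$ entries of $\xi_j$ have norm at least $1/K$ and $|a^T\xi_j|\le\chi\|a\|$ whenever $a$ is one of
\[
F_\infty^jf,\qquad \xi_i\ \ (1\le i<j),\qquad N^TLg_i\ \ (0\le i<j),\qquad L^Tv_i\ \ (1\le i\le j),
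\]
or belongs to a fixed basis of right singular vectors of $F_\infty$. There are at most $5d$ such vectors, all determined before the $j$-th solve. Thus (A3) and a union bound give
\[
\mathbb P(\mathcal E)\ge1-11/d .
\]
On $\mathcal E$ we have $\|F_\infty\xi_j\|\le\chi\|F_\infty\|_F\le c\chi$ and $1/c\le\nu_j\le c$.

The next lemma shows that for large $\gamma$ the orthogonalization in \eqref{arn} removes almost nothing. The reason is that the outer inner product sees little besides the inner errors, and these are already nearly orthogonal. Formula \eqref{res} is a version of the classical relation between minimal residual and Galerkin iterates \cite{Brown}.

\begin{lemma}\label{lem:main}
Let $k\ge1$ and $\gamma>0$, and suppose that
\[
\theta:=k\chi+\frac{\sqrt k}{\eta\gamma}
\]
is smaller than a suitable constant depending on $K$. On $\mathcal E$, the first $k$ steps are free of breakdown, $\|s_j\|\le c\theta/\sqrt k$ for $j\le k$, and
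\begin{equation}\label{res}
R_k=(1+O(\theta))\Big(\sum_{j=0}^k x_j^2/\nu_j^2\Big)^{-1/2},
\end{equation}
where
\begin{equation}\label{rec}
x_0=1,\qquad x_1=-\frac{\|Lf\|}{\eta\gamma},\qquad x_{j+1}=-\frac{x_j-s_j^T(x_0;\dots;x_{j-1})}{\beta_j}.
\end{equation}
If in addition $\|b_3\|\ge1/K$, then
\begin{equation}\label{rich}
\beta_jw_{j+1}=F_\infty w_j-\eta\xi_j+O(\theta),\qquad j\le k .
\end{equation}
\end{lemma}

\begin{proof}
We may assume by induction that $g_0,\dots,g_k$ are defined, since we are about to show that they are then independent. Let $y_j=Lg_j/(\eta\gamma\nu_j)$, $Y_j=[y_0,\dots,y_{j-1}]$ and $Y=Y_{k+1}$. Then $y_0=v_1$, and $\|LF\|\le c$ gives
\[
y_j=-N\xi_j/\nu_j+O(1/(\eta\gamma)),\qquad j\ge1 .
\]
On $\mathcal E$ we have $|y_i^TN\xi_j|\le c\chi$ for $i<j$. Therefore
\begin{equation}\label{gram}
\|Y_j^Ty_j\|\le c\sqrt k\,\chi+c\|Y\|/(\eta\gamma),\qquad \|y_j\|^2=1+O(1/(\eta\gamma)).
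\end{equation}
Summing squares, we get $\|Y^TY-I\|_F\le c\theta(1+\|Y\|)$. For small $\theta$ this forces $\|Y\|\le2$, and so $\|Y^TY-I\|\le c\theta<1$. The bound on
\[
s_j=\nu_j\diag(\nu_0,\dots,\nu_{j-1})^{-1}(Y_j^TY_j)^{-1}Y_j^Ty_j
\]
now follows from \eqref{gram}.

The vectors $g_0,w_1+g_1,\dots,w_k+g_k$ form a basis of the range of $G_{k+1}$. Let $\ell$ be the linear functional on this range with $\ell(g_0)=1$ and $\ell(w_j+g_j)=0$. Since $w_1=f$, \eqref{arn} shows that the numbers $x_j=\ell(g_j)$ satisfy \eqref{rec}. FGMRES minimizes $\|Lr\|$ over all $r$ in the range with $\ell(r)=\ell(f)$. As $g_0$ is a multiple of $f$ and $\|Lg_0\|=\eta\gamma$, we obtain, with $x=(x_0;\dots;x_k)$,
\[
R_k=\min_{x^Ta=1}\|Y\diag(\nu_0,\dots,\nu_k)a\|.
\]
This implies \eqref{res}.

If $\|b_3\|\ge1/K$, then for every $\gamma\ge0$
\begin{equation}\label{Lf}
\|Lf\|\ge\max\{\|b_3\|,\ \gamma\|Nf\|-1\}\ge(1+\gamma)/c .
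\end{equation}
Hence all columns of $G_j$ have norm at most $c$, and $\|G_js_j\|\le c\theta$. By Lemma \ref{lem:mat}, $g_j=F_\infty w_j-\eta\xi_j+O(\chi+1/\alpha)$. Since $1/\alpha\le1/\gamma\le\theta$, \eqref{rich} follows.
\end{proof}

\begin{theorem}\label{thm:curve}
Assume {\rm(A1)--(A3)} and $\|b_3\|\ge1/K$. Define
\[
\tau_0=1,\qquad \tau_j^2=\|F_\infty^jf\|^2+\eta^2\|\xi_j\|^2\tau_{j-1}^2 .
\]
Fix $k$ and $\eta$. For all sufficiently large $d$ and $\gamma$, and all $\alpha\ge\gamma$, we have on $\mathcal E$
\begin{equation}\label{curve}
R_k=\Big(1+\sum_{j=1}^k\frac{\|Nf\|^2}{\eta^2\|N\xi_j\|^2\tau_{j-1}^2}\Big)^{-1/2}+O(\chi+1/\gamma),
\end{equation}
where the thresholds and the implied constant depend only on $K$, $k$ and $\eta$. If $\rho<1$, the first term on the right is at most $c\sqrt k\,\max\{\eta,\rho\}^{k-2}$.
\end{theorem}

\begin{proof}
In this proof $O(\cdot)$ may depend on $k$ and $\eta$. Let $t_0=1$ and $t_j=\beta_1\cdots\beta_j$. From \eqref{rich} and $F_\infty\xi_j=O(\chi)$ we obtain, by induction,
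\[
t_jw_{j+1}=F_\infty^jf-\eta t_{j-1}\xi_j+O(\theta).
\]
On $\mathcal E$ the first two terms on the right have inner product $O(\chi)$. Taking norms gives $t_j^2=\tau_j^2+O(\theta)$. Since $\tau_j\ge(\eta/K)^j$, the numbers $\beta_j$ are bounded away from zero, and \eqref{rec} yields $|x_j|=|x_1|/\tau_{j-1}+O(\theta)$. Inserting $|x_1|=\|Nf\|/\eta+O(\theta)$ in \eqref{res} proves \eqref{curve}.

By \eqref{ident}, $\|F_\infty^i\|\le c\rho^{i-2}$ for $i\ge2$. If $\lambda=\max\{\eta,\rho\}<1$, it follows that
\[
\tau_{k-1}^2\le\sum_{i=0}^{k-1}\eta^{2(k-1-i)}\|F_\infty^if\|^2\le ck\lambda^{2(k-3)}.
\]
Keeping only the term $j=k$ in \eqref{curve} gives the last claim.
\end{proof}

If $\|F_\infty^jf\|$ grows geometrically, the series in \eqref{curve} converges and the limiting curve has a positive plateau. Our main result says how long the plateau lasts for finite $\gamma$ and $d$. Its constants do not depend on the tolerance $\eta$.

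\begin{theorem}\label{thm:stag}
Assume {\rm(A1)--(A3)} and $\|b_3\|\ge1/K$. Suppose that $M$ has an eigenvalue of size at least $1+1/K$, with a unit eigenvector $q$ such that $|q^T\Phi f|\ge1/K$. Then, for all $\alpha\ge\gamma$, we have on $\mathcal E$
\[
R_k\ge\frac{\eta}{c}\qquad\text{for all}\qquad 1\le k\le\frac1c\min\Big\{\eta^2\gamma^2,\ \sqrt{d/\log d}\Big\}.
\]
\end{theorem}

\begin{proof}
The restriction on $k$ makes $\theta$ as small as we need. We use an invariant cone, as in the perturbation theory of hyperbolic maps, to show that the products of the $\beta_j$ grow geometrically.

Since $\|M\|_F\le K^2$, at most $K^4$ eigenvalues of $M$ exceed $1$. So $(1,1+1/K)$ contains an interval $(\mu-\delta,\mu)$ free of eigenvalues, with $\delta=1/(K^5+K)$. Let $\Pi_+$ and $\Pi_-$ be the spectral projectors of $M$ for the eigenvalues above and below this interval. Put $\varepsilon=\delta/(2K^2)$, so that $\varepsilon\|CZ\|\le\delta/2$, and define
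\[
\phi_j=\|\Pi_+\Phi w_j\|,\qquad \psi_j=\|\Pi_-\Phi w_j\|+\varepsilon\|F_\infty w_j\|+\varepsilon .
\]
Apply $\Pi_\pm\Phi$, $F_\infty$ and $I$ to \eqref{rich}. Using \eqref{ident}, $F_\infty\xi_j=O(\chi)$ and $\mu-\delta\ge1$, we find
\begin{align*}
\beta_j\phi_{j+1}&\ge\mu\phi_j-c\theta,\\
\beta_j\psi_{j+1}&\le(\mu-\delta)\|\Pi_-\Phi w_j\|+\tfrac\delta2\|\Phi w_j\|+\varepsilon(\|F_\infty w_j\|+1)+c\theta\\
&\le(\mu-\tfrac\delta2)\psi_j+\phi_j+c\theta .
\end{align*}
Because $\phi_1\ge1/K$, there is $\Lambda\ge8/\delta$, depending only on $K$, with $\psi_1\le\Lambda\phi_1$. Suppose that $\psi_j\le\Lambda\phi_j$. Then $\phi_j\ge\varepsilon/\Lambda$, so the terms $c\theta$ above are at most $\delta\phi_j/8$ for small $\theta$. Hence
\[
\beta_j\phi_{j+1}\ge(\mu-\tfrac\delta8)\phi_j,\qquad \beta_j\psi_{j+1}\le(\mu-\tfrac\delta4)\Lambda\phi_j ,
\]
and so $\psi_{j+1}\le\Lambda\phi_{j+1}$. By induction these inequalities hold for all $j\le k$. In particular, $\varepsilon/\Lambda\le\phi_j\le c$ and $\beta_j\ge\lambda\phi_j/\phi_{j+1}$ with $\lambda=1+\delta/2$. The product telescopes to
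\[
\beta_i\beta_{i+1}\cdots\beta_j\ge\lambda^{j-i+1}/c,\qquad 1\le i\le j\le k .
\]

Now solve the recurrence \eqref{rec}, using $|s_i^T(x_0;\dots;x_{i-1})|\le c\theta\|x\|/\sqrt k$. This gives
\[
|x_{j+1}|\le c\lambda^{-j}|x_1|+c\theta\|x\|/\sqrt k,
\]
and therefore
\begin{equation}\label{xbound}
\|(x_1;\dots;x_k)\|\le c|x_1|+c\theta\|x\| .
\end{equation}
Since $x_0=1$ and $|x_1|\le c/\eta$, we conclude that $\|x\|\le c/\eta$. The result follows from \eqref{res}.
\end{proof}

\begin{remark}
The experiments in \cite{BB23} use random solution vectors, so $b_3\ne0$. The inequality $A_{22}\succ C$, reported there for problems of moderate size, implies $\rho<1$. Theorem \ref{thm:curve} is consistent with the leveling off of their iteration counts. However, multiplying $A_{11}$ by a permeability factor $\kappa$ divides $\rho$ by $\kappa$, so less permeable media have $\rho>1$. Small permeabilities are a known difficulty for iterations between the two subdomains \cite{DQ}. Theorem \ref{thm:stag} shows that a large $\gamma$ can keep FGMRES from removing even a single unstable mode.
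\end{remark}

\begin{remark}
The same stagnation occurs with a deterministic inner GMRES iteration and a suitable fixed inner preconditioner. Take any outcome in $\mathcal E$. The families $w_1,\dots,w_k$ and $z_1,\dots,z_k$ are both independent, so $Pz_j=w_j$ for some nonsingular $P$. Apply GMRES to $S_\alpha z=w_j$ with right preconditioner $P$, zero initial guess and tolerance $\eta$. It stops after one step with a positive multiple of $z_j$, and the outer iterates are unchanged.
\end{remark}

We turn to upper bounds. They show that the stagnation is caused by $\gamma$, and that the exponent $2$ in Theorem \ref{thm:stag} cannot be increased. The proof adapts the determinant argument of Moret \cite{Moret} for GMRES.

\begin{theorem}\label{thm:up}
Assume {\rm(A1)--(A3)}, with no further condition on $\rho$.
\begin{itemize}
\item[\rm(i)] If $\gamma=0$, then on $\mathcal E$
\[
R_k\le\Big(\eta+\frac c\alpha+\frac c{\sqrt k}\Big)^k\qquad\text{for all}\qquad 1\le k\le\frac{1-\eta}{4\chi}.
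\]
\item[\rm(ii)] Let the errors be uniform and $\|b_3\|\ge1/K$. Fix $\eta$, $k$ and $\gamma\ge1$. With probability tending to one as $\alpha,d\to\infty$,
\[
R_k\le\Big(\eta+\frac{c_\eta\gamma}{\sqrt k}\Big)^k,
\]
where $c_\eta$ depends only on $K$ and $\eta$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $V=[v_1,\dots,v_k]$, $\Xi=[\xi_1,\dots,\xi_k]$ and $\bar T=LTL^{-1}$. Let $X$ have the columns $v_j-\eta L\xi_j/\|Lw_j\|$. The Arnoldi relation is $\bar TX=[V,v_{k+1}]H$, where $H$ is a $(k+1)\times k$ Hessenberg matrix with $h_{j+1,j}\le\|Lg_j\|/\|Lw_j\|$. Now $R_k$ is the distance from $e_1$ to the range of $H$, which equals $\prod_jh_{j+1,j}/\vol H$. Also $\vol X\le\vol H\cdot\prod_{i\le k}\sigma_i(\bar T^{-1})$ and $\vol X\ge|\det V^TX|$. The inequality of arithmetic and geometric means gives
\begin{equation}\label{det}
R_k^{1/k}\le|\det V^TX|^{-1/k}\Big(\frac1k\sum_{i=1}^k\sigma_i(\bar T^{-1})\Big)\Big(\frac1k\sum_{j=1}^kh_{j+1,j}\Big).
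\end{equation}
If $h_{j+1,j}=0$ at an earlier step, the same formula and the determinant bounds below show that $R_j=0$. We shall also use that
\begin{equation}\label{HS}
\frac1k\sum_{j=1}^k\|F_\infty v_j\|\le\frac{\|F_\infty V\|_F}{\sqrt k}\le\frac c{\sqrt k}.
\end{equation}

(i) Here $L=I$ and $w_j=v_j$. Write $V^T\Xi=W+U$, with $W$ strictly lower triangular and $U$ upper triangular. On $\mathcal E$ we have $\|U\|_F\le k\chi$ and $\|\Xi\|\le1+k\chi$. Hence $\eta\|W\|\le(1+\eta)/2$, and $D=\eta(I-\eta W)^{-1}U$ satisfies $\|D\|_F\le1/2$. As $\det(I-\eta W)=1$,
\[
|\det V^TX|=|\det(I-D)|\ge\prod_i(1-\sigma_i(D))\ge e^{-2\sqrt k\|D\|_F}\ge e^{-\sqrt k}.
\]
By \eqref{Tinv} and $\|C\|_F\le K$, the first mean in \eqref{det} is at most $1+c/\alpha+c/\sqrt k$. Furthermore, $h_{j+1,j}\le\|F_\infty v_j\|+\eta+c/\alpha+c\chi$. By \eqref{HS}, the second mean is at most $\eta+c/\alpha+c/\sqrt k$. Multiplying the three bounds proves (i).

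(ii) Let $o(1)$ denote quantities that tend to zero in probability. On $\mathcal E$, the matrix $V^TX$ is bounded and lies within $o(1)$ of a unit lower triangular matrix, so its determinant is $1+o(1)$. By Lemma \ref{lem:mat}, $\bar T=T+o(1)$. Thus the first mean in \eqref{det} is at most $1+c/\sqrt k+o(1)$.

Put $\omega=\|L\|_F/\sqrt d$. By (A1) and (A3), $\gamma/c\le\omega\le c\gamma$. Second moment estimates on the sphere give
\[
\Xi^T\Xi=I+o(1),\qquad (L\Xi)^TL\Xi=\omega^2I+o(1),\qquad [\,Lf,\ F_\infty\,]^TL\Xi=o(1).
\]
We have $G_{k+1}=G'+G''+o(1)$, where $G'=[0,-\eta\Xi]$ and $G''=[g_0,F_\infty w_1,\dots,F_\infty w_k]$. Since $F_\infty w_j=\|Lw_j\|F_\infty v_j$ by \eqref{ident}, and $\|g_0\|\le c$ by \eqref{Lf}, we get $\|G''\|_F\le c\gamma$, independently of $k$. For $a=(a_0;a')$ with $a_0$ scalar,
\[
\|LG_{k+1}a\|^2=\omega^2\|G'a\|^2+\|LG''a\|^2+o(1)\|a\|^2 .
\]
Here $\|G'a\|=(\eta+o(1))\|a'\|$ and $\|LG''a\|\ge\eta\gamma|a_0|-c\gamma\|a'\|$. It follows that $\|LG_{k+1}a\|\ge\gamma\|a\|/c_\eta$.

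Write $V=LG_{k+1}E$. Since $V$ has orthonormal columns, $\|E\|\le c_\eta/\gamma$ and $\|G'E\|\le1/\omega+o(1)$. Consequently
\[
\|L^{-1}V\|_F=\|G_{k+1}E\|_F\le\sqrt k/\omega+c_\eta+o(1).
\]
Finally, $h_{j+1,j}\le\|F_\infty v_j\|+\eta\omega\|L^{-1}v_j\|+o(1)$. The second mean in \eqref{det} is therefore at most $\eta+c_\eta\gamma/\sqrt k+o(1)$, which proves (ii).
\end{proof}

Fix $\eta$ and a target residual below the plateau, and let the hypotheses of Theorem \ref{thm:stag} hold with uniform errors. For large $\gamma$, the number of steps is then of exact order $\gamma^2$, with probability tending to one as $\alpha,d\to\infty$.

For incompressible flow with homogeneous boundary data one has $b_3=0$. Then $Lf=f$, so the outer norm gives little weight to $f$, and the orthogonalization can add a large multiple of $f$ to each new inner right-hand side. The next result needs no unstable mode and applies even if $A_{12}=0$.

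\begin{theorem}\label{thm:div}
Assume {\rm(A1)--(A3)} with uniform errors, $b_3=0$, $\|Bb_2\|\ge1/K$ and $0<\gamma\le\alpha$. For $1\le k\le c^{-1}\sqrt{d/\log d}$,
\[
\mathbb P\Big(R_k\ge\frac12\Big)\ge1-\frac cd-\frac{ck\sqrt d}{\eta\gamma}.
\]
\end{theorem}

\begin{proof}
We may assume that $\theta$ is small, since otherwise the claim is empty. Let $P_j=I-G_j(LG_j)^+L$. By \eqref{arn},
\[
\beta_j\ge|f^TP_jg_j|=|f^TP_jFw_j-\eta\,(T^TP_j^Tf)^T\xi_j| ,
\]
and everything on the right except $\xi_j$ is determined before the $j$-th solve.

Suppose that the conditions defining $\mathcal E$ hold up to step $j-1$. The proof of Lemma \ref{lem:main} gives $Y_j^+=Y_j^T+O(\theta)$, and now $y_0=f$ and $g_0=\eta\gamma f$. Since $\|g_i\|\le c$ for $i\ge1$,
\[
f^TG_j(LG_j)^+=(\eta\gamma)^{-1}f^TG_j\diag(\nu_0,\dots,\nu_{j-1})^{-1}Y_j^+=(e_1^T+O(\theta))Y_j^+=f^T+O(\theta).
\]
Thus $P_j^Tf=-\gamma(N^Tf+O(\theta))$. Because $\|N^Tf\|=\|Q^{-1}Bb_2\|\ge K^{-2}$, we obtain $\|T^TP_j^Tf\|\ge\gamma/c$.

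For $d\ge3$, a coordinate of a uniform unit vector has density at most $\sqrt d$. The conditional probability that $\beta_j<2$ is therefore at most $c\sqrt d/(\eta\gamma)$. With the stated probability, $\mathcal E$ holds and $\beta_j\ge2$ for all $j\le k$. Then \eqref{xbound} follows as before. Now $|x_1|=1/(\eta\gamma)$, so $\|(x_1;\dots;x_k)\|\le c\theta$, and \eqref{res} gives $R_k\ge1-c\theta$.
\end{proof}

The collapse of the inner right-hand sides does not require randomness. We now drop (A1)--(A3). Let $\Psi(w,\alpha^{-1})$ be the approximation to $\mathcal P_{0,\alpha}^{-1}w$ returned by a deterministic inner procedure, whose Darcy solve may be inexact. Suppose that $\Psi(tw,\cdot)=t\Psi(w,\cdot)$ for all real $t\ne0$, and that $\Psi$ is continuously differentiable near $(b,0)$. This holds for the inner GMRES and conjugate gradient iterations of \cite{BB23}, started from zero, provided that at $(b,0)$ nothing breaks down and no stopping or dropping test is a tie. Write $\mathcal L=I+\gamma\mathcal N$, let $J=\partial_w\Psi(b,0)$ be the Jacobian, and put $\mathcal H=\mathcal AJ$.

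\begin{theorem}\label{thm:jac}
Fix a system \eqref{sys} with $b_3=0$, and let $\Psi$ be as above. Let $\delta_j$ be the distance from $b$ to $\mathcal U_j=\spn\{\mathcal N\mathcal Hb,\dots,\mathcal N\mathcal H^jb\}$, and assume that $\|b\|=\delta_0>\delta_1>\dots>\delta_k>0$. Let $\gamma\to\infty$ with $\alpha\ge\gamma$. Then, for each $j\le k$, the line spanned by the $j$-th inner right-hand side tends to the line spanned by $b$, and the $j$-th search space tends to $J\spn\{b,\mathcal Hb,\dots,\mathcal H^{j-1}b\}$.
\end{theorem}

\begin{proof}
We construct a nested basis $q_1,q_2,\dots$ of the search spaces such that $q_i\to J\pi_i(\mathcal H)b$, where $\pi_i$ is a polynomial of exact degree $i-1$. Since $\mathcal Lb=b$, we can take $q_1=\Psi(b,\alpha^{-1})$. It tends to $\Psi(b,0)$, which equals $Jb$ by homogeneity.

Suppose that $q_1,\dots,q_j$ have been found, with $j\le k$. The Arnoldi vectors, now taken in $\mathbb R^{n+m+p}$, result from orthonormalizing $b$ and the vectors $\gamma^{-1}\mathcal L\mathcal Aq_i$. The latter tend to $\mathcal N\mathcal H\pi_i(\mathcal H)b$. By the hypothesis on the $\delta_i$, these limits together with $b$ are independent. Hence the limits of the $q_i$ are independent too, and
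\[
v_{j+1}=a_0b+\gamma^{-1}\mathcal L\mathcal A\sum_{i=1}^ja_iq_i
\]
with convergent coefficients and $\lim a_j\ne0$.

If $a_0$ tended to zero, the limit of $v_{j+1}$ would be a unit vector in $\mathcal U_j$ orthogonal to $\mathcal U_{j-1}$ and to $b$. This would give $\delta_j=\delta_{j-1}$, which is excluded. So the next inner right-hand side is $\mathcal L^{-1}v_{j+1}=a_0(b+\gamma^{-1}r)$, where $r\to\pi_{j+1}(\mathcal H)b$ for a polynomial $\pi_{j+1}$ of exact degree $j$. The vector
\[
q_{j+1}=\gamma\big(\Psi(b+\gamma^{-1}r,\alpha^{-1})-\Psi(b,\alpha^{-1})\big)
\]
spans the next search space together with $q_1,\dots,q_j$, and it tends to $J\pi_{j+1}(\mathcal H)b$.
\end{proof}

In this limit the method is no longer flexible. It searches the Krylov spaces of the fixed preconditioner $J$, and the inner tolerance is only ever tested on vectors nearly parallel to $b$.

These results suggest a simple change to the implementation: keep $\alpha$ large and set $\gamma=0$. In other words, apply FGMRES to \eqref{sys} itself, with $\mathcal P_{0,\alpha}$ as the preconditioner. The spectrum and the inner coefficient matrices are unchanged, the products with $\mathcal L^{\pm1}$ are saved, and Theorem \ref{thm:up}(i) applies under (A1)--(A3).

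The gain does not come from a weaker stopping test. If the unaugmented iteration has relative residual $R_k$, then its iterate has relative residual at most $\|L\|R_k/\|Lf\|$ in the system augmented with any $\gamma$. By \eqref{Lf}, this is at most $cR_k$ when $\|b_3\|\ge1/K$. It is at most $c(1+\gamma)R_k$ when $b_3=0$.

\section{An example}\label{sec3}
Let $n=1$, $m=p+1$ and
\[
A_{11}=1,\quad A_{12}=\sqrt\rho\,e_m^T,\quad A_{22}=I,\quad Q=I,\quad B=[\,I\ \ 0\,],\quad b=(0;e_m;e_1)/\sqrt2 .
\]
The matrix $T$ is diagonalizable, with eigenvalues $1$, $\alpha/(1+\alpha)$ and $1+\rho$. With exact inner solves, the method ends after at most three steps for every $\gamma$ and $\rho$.

Now take uniform errors with $\eta=0.1$. Here $F_\infty=\rho\,ee^T$ with $e=(e_m;0)$. Moreover, $\|Nf\|^2=1/2$, and $\|N\xi_j\|^2\to1/2$ as $d\to\infty$. By Theorem \ref{thm:curve}, as $d,\gamma\to\infty$, the residual $R_k$ tends in probability to
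\[
\Big(1+100\sum_{j=0}^{k-1}\tau_j^{-2}\Big)^{-1/2},\qquad \tau_0=1,\qquad \tau_j^2=\tfrac12\rho^{2j}+\tfrac1{100}\tau_{j-1}^2 .
\]

For $\gamma=0$, the first $k$ residuals are those of GMRES for the matrix $I+E$, where $E=F-\eta T\Xi V^T$. Up to terms that vanish as $d,\alpha\to\infty$, the matrix $E$ maps $e^\perp$ into itself with norm at most $\eta$, and $(\rho I-E)f/(1+\rho)$ lies in the unit ball of $e^\perp$. The admissible residual $(-E)^{k-1}(\rho I-E)f/(1+\rho)$ then shows that $R_k\le\eta^{k-1}+o(1)$.

Table \ref{tab1} evaluates these formulas. For $\rho=2$, the single eigenvalue $3$ of the preconditioned matrix holds the limiting residual of the augmented iteration above $0.077$. Without augmentation, the limiting bound reaches $10^{-7}$ in eight steps.

\begin{table}[ht]
\centering
\caption{Limiting relative residuals for $\eta=0.1$, evaluated from the formulas of section \ref{sec3} (not from simulations).}\label{tab1}
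\begin{tabular}{@{}llccccc@{}}
\toprule
&&$k=1$&$k=2$&$k=4$&$k=8$&$k\to\infty$\\
\midrule
$\gamma\to\infty$&$\rho=1/2$&9.95e-02&3.45e-02&7.86e-03&4.88e-04&0\\
&$\rho=1$&9.95e-02&5.80e-02&3.80e-02&2.59e-02&0\\
&$\rho=2$&9.95e-02&8.14e-02&7.75e-02&7.73e-02&7.73e-02\\
\midrule
$\gamma=0$&any fixed $\rho$&$\le1$&$\le10^{-1}$&$\le10^{-3}$&$\le10^{-7}$&0\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec4}
The spectral benefit of $\mathcal P_{\gamma,\alpha}$ is due to $\alpha$ alone, while $\gamma$ selects the inner product of the outer iteration. Under (A1)--(A3), in large dimension and with $b_3$ not small, a large $\gamma$ turns FGMRES into a smoothed stationary iteration. It then converges geometrically if $A_{22}\succ A_{12}^TA_{11}^{-1}A_{12}$ on ${\rm Ker}(B)$, and stagnates for at least order $\eta^2\gamma^2$ steps if an unstable mode is excited. Taking $\gamma=0$ with $\alpha$ large removes this restriction at no cost.

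Three questions remain open. We have not proved that the incomplete Cholesky-based inner solver of \cite{BB23} behaves as in (A3), and of our theorems only Theorem \ref{thm:jac} applies to it directly. Our constants are mesh-independent in the natural dual norms, but not in the Euclidean norm of the unscaled matrices. Finally, the lower bound of order $\gamma^2$ holds for all $\alpha\ge\gamma$, whereas the matching upper bound is proved only for $\alpha$ large in terms of $\gamma$.

\end{document}
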